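\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=28mm]{geometry}

\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NR}{\textup{(NR$_\lambda$)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Recovery radii and optimal sample sizes]{Pattern Recovery with Atomic Norms: Two-Sided Recovery Radii and Optimal Sample Sizes}
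\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider log-determinant estimators of a $p\times p$ precision matrix with an arbitrary polyhedral penalty. Graczyk, Ko{\l}odziejek, Nakashima and Wilczy\'nski proved, under an irrepresentability condition, that the pattern is recovered on an explicit ball of covariance perturbations. We replace their hypothesis by a necessary and sufficient one and bound the largest such radius from both sides, in every norm. We also give a two-sided recovery criterion with numerical constants, in which the nonlinearity is controlled by a Schatten $4$-norm. For Gaussian data and patterns with polynomially many facets, it yields recovery from order $\gamma^{-2}\log p+\gamma^{-1}\nu$ observations. Here $\gamma$ is the recovery margin in the Fisher norm and $\nu\le p^{3/2}$ is a variance parameter of the pattern subspace. Both terms are necessary in the worst case, even with oracle tuning. For the $\ell_\infty$ penalty on well-conditioned, irrepresentable models of bounded degree, the entrywise radius improves from $p^{-3}$ to $p^{-1}$ and the sample size from $p^6\log p$ to $p$. Both new orders are optimal.
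\end{abstract}

\maketitle

\section{Introduction}

A nonsmooth penalty forces a precision-matrix estimator to satisfy exact linear relations. The graphical lasso (GLASSO) of \citet{YL} and \citet{FHT} produces zeros. Other polyhedral atomic norms \citep{CRPW} produce ties between entries, as in colored graphical models \citep{HL}. The relations and orderings detected by the penalty form the \emph{pattern} of a matrix. We ask how much noise the estimator tolerates before its pattern differs from the true one.

\citet{RWRY} gave a sufficient condition for GLASSO. \citet[Theorem~3.4]{GKNW} sharpened it and extended it to polyhedral atomic norms of the off-diagonal entries. To our knowledge theirs is the strongest nonasymptotic result of this generality. \citet{LST} treat general losses under irrepresentability, and the recent work of \citet{Hejny} describes the limiting pattern of graphical SLOPE in fixed dimension.

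The theorem of \citet{GKNW} leaves three questions open. Are its hypotheses needed? How far is its radius from the largest one? How many observations does recovery take, given that random noise is much more benign than the worst point of a ball? This paper addresses all three.

\subsection{Problem setup}

Let $\Sym(p)$ be the space of symmetric matrices with $\ip AB=\tr(AB)$, and let $\Sym_+(p)$ be the positive definite cone. We observe $n$ independent copies $X^{(i)}$ of a centered vector $X$ with covariance $\Sigma^*\in\Sym_+(p)$. Put $K^*=(\Sigma^*)^{-1}$ and $\hat\Sigma=n^{-1}\sum_iX^{(i)}(X^{(i)})^\top$. Fix a polytope $B^*\subset\Sym(p)$ with more than one point, and let
\[
\pen(K)=\max_{\Pi\in B^*}\ip{\Pi}{K}.
\]
For $S\in\Sym(p)$ and $\lambda>0$, define
\begin{equation}\label{eq:est}
\hat K(S,\lambda)=\mathop{\arg\min}_{K\in\Sym_+(p)}\bigl\{\ip SK-\log\det K+\lambda\,\pen(K)\bigr\}.
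\end{equation}
Two matrices have the same pattern if $\pen$ has the same subdifferential at both \citep{GSST}. The \emph{recovery set} $\cR_\lambda$ consists of those $S$ for which $\hat K(S,\lambda)$ exists and has the pattern of $K^*$. Given an auxiliary norm $\|\cdot\|$ on $p\times p$ matrices, the \emph{recovery radius} is
\[
\delta^*(\lambda)=\inf\{\|S-\Sigma^*\|\colon S\in\Sym(p)\setminus\cR_\lambda\}.
\]
Our objects of study are $\delta^*(\lambda)$ and $\P(\hat\Sigma\in\cR_\lambda)$.

\subsection{Scope of the framework}

The setting includes the $\ell_1$, $\ell_\infty$ and SLOPE penalties and every other gauge considered by \citet{GKNW}. Since $B^*$ is arbitrary, it also includes two classes that they exclude: pure difference penalties, and fusion penalties on the diagonal, which encode vertex colors \citep{GM}.

\subsection{Contributions of the paper}\

\emph{The recovery radius.} The radius is positive exactly when a strict noiseless recovery condition holds. In that case Theorem~\ref{thm:main} gives
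\[
\frac1\mu-4\kappa\le\frac1{\delta^*(\lambda)}\le\frac1\mu+\kappa,
\]
where $\mu$ is the inradius of an explicit polyhedron and $\kappa$ is a curvature constant. In the Fisher norm, $\kappa=6$ for every model and penalty. The same method gives Theorem~\ref{thm:irr}, of which the earlier theorem is a special case.

\emph{Optimal sample sizes.} Expansions of $M$-estimators are commonly controlled by the Fisher norm of the score, as in \citet{OB} and \citet{Spok}. Here that requires $n$ to exceed the dimension of the pattern subspace, which may be of order $p^2$. We show that the smaller Schatten $4$-norm suffices. This replaces the dimension by a parameter $\nu\le p^{3/2}$ and gives the sample size $\gamma^{-2}\log p+\gamma^{-1}\nu$ (Theorem~\ref{thm:upper}). Theorem~\ref{thm:lower} is a matching worst-case lower bound.

\emph{Polynomial gains in examples.} For two families studied by \citet{GKNW} we determine the order of the best radius. It exceeds their bound by factors of at least order $p$ and $p^2$. In the four-variable example of \citet{Mein} we find the exact boundary of stable sign recovery, which lies strictly beyond the boundary of irrepresentability.

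Several ingredients come from earlier work. The primal-dual witness with a Brouwer argument is due to \citet{RWRY}. The oblique projection and the constant $\eta$ below are those of \citet{GKNW}. Noiseless recovery was introduced for least squares by \citet{GSST}, and the qualitative part~(i) of Theorem~\ref{thm:main} is an instance of the nondegeneracy principle of sensitivity analysis \citep{Lewis,VPF}. Expanding around the penalized population minimizer is standard for smooth penalties \citep{Spok}.

\subsection{Structure of the paper}

Section~\ref{sec:pre} defines the geometric quantities, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} works out three examples. Section~\ref{sec:proofs} contains the witness construction and the proofs of the recovery guarantees. The Appendix proves a moment bound and the lower bound on the sample size.

\section{Preliminaries}\label{sec:pre}

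We write $\|\cdot\|_{\max}$, $\|\cdot\|_{\row}$, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\Fr}$ for the largest absolute entry, the largest absolute row sum, the spectral norm and the Frobenius norm. The Schatten $4$-norm on $\Sym(p)$ is $\|A\|_4=(\tr A^4)^{1/4}$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

\subsection{Patterns and the recovery set}

Let $F=\partial\,\pen(K^*)$, which is a face of $B^*$, and let $\cC=\{K\colon\partial\,\pen(K)=F\}$. The set $\cC$ is the relative interior of the normal cone of $F$. It is open in the \emph{pattern subspace} $\cM=(F-F)^\perp$. All points of $F$ have the same orthogonal projection $f$ onto $\cM$, and the affine hull of $F$ is $f+\cM^\perp$.

\begin{lemma}\label{lem:kkt}
Each $S\in\Sym(p)$ has at most one representation $S=K^{-1}-\lambda\Pi$ with $K\in\cM\cap\Sym_+(p)$ and $\Pi\in f+\cM^\perp$. We have $S\in\cR_\lambda$ if and only if this representation exists with $K\in\cC$ and $\Pi\in F$. In that case $\hat K(S,\lambda)=K$.
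\end{lemma}

\begin{proof}
Strict convexity of $-\log\det$ gives
\begin{equation}\label{eq:mono}
\ip{K-K'}{K^{-1}-K'^{-1}}<0\qquad\text{for distinct }K,K'\in\Sym_+(p).
\end{equation}
For two representations, $K-K'\in\cM$ and $K^{-1}-K'^{-1}\in\cM^\perp$, so $K=K'$. The rest is the optimality condition $K^{-1}-S\in\lambda\,\partial\,\pen(K)$ for the strictly convex problem \eqref{eq:est}.
\end{proof}

\subsection{Centers and comparison constants}\label{sec:center}

A \emph{center} is a matrix $K_0\in\cM\cap\Sym_+(p)$. Put $\Sigma_0=K_0^{-1}$ and $T=\Sigma_0\cM\Sigma_0$. The whitening map
\[
W\mapsto\widetilde W=K_0^{1/2}WK_0^{1/2}
\]
sends $T$ onto $L=\Sigma_0^{1/2}\cM\Sigma_0^{1/2}$ and $\cM^\perp$ onto $L^\perp$. Hence $\Sym(p)=T\oplus\cM^\perp$. Let $Q$ be the projection onto $T$ along $\cM^\perp$, and let $\bar Q=\mathrm{Id}-Q$. Then $\widetilde{QW}=P_L\widetilde W$, where $P_L$ is the orthogonal projection onto $L$.

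Let $q\ge1$ and $\eta>0$ be constants such that
\begin{equation}\label{eq:qeta}
\|QW\|\le q\|W\|,\qquad \|W'K_0H\|\le\eta\|W'\|\,\|H\|
\end{equation}
for all $W\in\Sym(p)$, $W'\in\mathbb R^{p\times p}$ and $H\in T$. For $K_0=K^*$, this $\eta$ is the constant of \citet[Definition~3.3]{GKNW}. One can take $\eta=\sum_{i,j}|(K_0)_{ij}|$ for $\|\cdot\|_{\max}$, and $\eta=\|K_0\|_{\op}$ for $\|\cdot\|_{\op}$. For the \emph{Fisher norm} $\|\widetilde W\|_{\Fr}$ one can take $q=\eta=1$.

\subsection{Noiseless recovery and margins}

When $K_\lambda=\hat K(\Sigma^*,\lambda)$ exists, put $\Sigma_\lambda=K_\lambda^{-1}$ and $\Pi_\lambda=(\Sigma_\lambda-\Sigma^*)/\lambda$.

\begin{definition}
The \emph{strict noiseless recovery condition} \NR{} holds if $K_\lambda$ exists, $K_\lambda\in\cC$, and $\Pi_\lambda$ lies in the relative interior $\ri F$.
\end{definition}

Assume \NR{} and take the center $K_\lambda$. The linearized response to a perturbation $W$ of $\Sigma^*$ is
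\[
K[W]=K_\lambda-K_\lambda(QW)K_\lambda,\qquad \Pi[W]=\Pi_\lambda-\lambda^{-1}\bar QW .
\]
Describe $\cC$ and $F$ with one inequality per facet:
\[
\cC=\{K\in\cM\colon\ip{G_i}K>0\ \forall i\},\qquad F=\{\Pi\in f+\cM^\perp\colon\ip{G_j'}\Pi\le b_j\ \forall j\}.
\]
Let $N$ be the total number of inequalities. For the $\ell_1$ and $\ell_\infty$ penalties and nondiagonal $K^*$, we have $N\le p^2$. Define the sublinear function
\begin{equation}\label{eq:g}
g(W)=\max\left\{0,\ \max_i\frac{\ip{G_i}{K_\lambda(QW)K_\lambda}}{\ip{G_i}{K_\lambda}},\ \max_j\frac{-\ip{G_j'}{\bar QW}}{\lambda(b_j-\ip{G_j'}{\Pi_\lambda})}\right\}.
\end{equation}
All denominators are positive by \NR. By construction,
\begin{equation}\label{eq:gimp}
g(W)<1\ \Longrightarrow\ \bigl(K[W]\in\cC\text{ and }\Pi[W]\in F\bigr)\ \Longrightarrow\ g(W)\le1 .
\end{equation}

\begin{definition}
The \emph{margin} $\mu$ is given by $1/\mu=\max\{g(W)\colon W\in\Sym(p),\ \|W\|\le1\}$. The \emph{Fisher margin} $\gamma$ is the minimum of $1$ and the margin in the Fisher norm.
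\end{definition}

Thus $1/\mu$ is the largest dual norm of the $N$ linear forms in \eqref{eq:g}. Sublinearity gives
\begin{equation}\label{eq:lip}
|g(W-R)-g(W)|\le\min\bigl\{\|R\|/\mu,\ \|\widetilde R\|_{\Fr}/\gamma\bigr\}.
\end{equation}

\subsection{The variance parameter}

\begin{definition}
For an orthonormal basis $(B_a)$ of $L$, let $V=\sum_aB_a^2$ and $\nu=\|V\|_{\Fr}$.
\end{definition}

We have $V=\E G^2$ for a standard Gaussian element $G$ of $L$. This is the usual matrix variance \citep{Tropp}, and it does not depend on the basis. Clearly $\tr V=\dim\cM$. For $L=\Sym(p)$ we have $V=\frac{p+1}2I$, so $0\preceq V\preceq\frac{p+1}2I$ in general. Therefore
\begin{equation}\label{eq:nu}
\frac{\dim\cM}{\sqrt p}\le\nu\le\sqrt{p\dim\cM}\le p^{3/2}.
\end{equation}

\begin{remark}\label{rem:sparse}
For GLASSO with at most $d$ nonzero entries in each row of $K^*$, we have $\nu\le(\|K_0\|_{\op}\|\Sigma_0\|_{\op})^2d\sqrt p$. Indeed, $\Delta=K_0^{1/2}GK_0^{1/2}$ lies in $\cM$, and its covariance operator is at most $\|K_0\|_{\op}^2\mathrm{Id}$. The squares of an orthonormal basis of $\cM$ sum to at most $dI$. Hence $\E\Delta^2\preceq d\|K_0\|^2_{\op}I$ and $\|V\|_{\op}\le d\|K_0\|_{\op}^2\|\Sigma_0\|_{\op}^2$.
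\end{remark}

\section{Main results}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Fix a polyhedral penalty, an auxiliary norm and $\lambda>0$.
\begin{enumerate}
\item[(i)] We have $\delta^*(\lambda)>0$ if and only if \NR{} holds.
\end{enumerate}
Assume now \NR, and take the center $K_\lambda$.
\begin{enumerate}
\item[(ii)] With $\kappa=6\eta q^2$,
\[
\frac1\mu-4\kappa\le\frac1{\delta^*(\lambda)}\le\frac1\mu+\kappa .
\]
\item[(iii)] Let $W\in\Sym(p)$ satisfy $y:=\|P_L\widetilde W\|_4\le1/6$. Then
\[
g(W)<1-\frac{6y^2}\gamma\quad\Longrightarrow\quad\Sigma^*+W\in\cR_\lambda\quad\Longrightarrow\quad g(W)\le1+\frac{6y^2}\gamma .
\]
\end{enumerate}
\end{theorem}

By (ii), $\delta^*(\lambda)=\mu(1+O(\kappa\mu))$ as $\kappa\mu\to0$. In the Fisher norm, $|1/\delta^*(\lambda)-1/\mu|\le24$. So $\gamma$ is always within a factor $25$ of the true Fisher radius truncated at $1$. Remark~\ref{rem:kappa} shows that the error term in (ii) can be of exact order $\kappa$. Part~(iii) reaches perturbations far outside the ball of radius $\delta^*(\lambda)$, and it involves neither $q$ nor $\eta$.

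The center $K^*$ gives a version with an explicit tuning parameter. Put $\phi(r)=r^2/(1-r)$.

\begin{theorem}\label{thm:irr}
Take the center $K^*$ and assume that $Qf\in\ri F$. Choose $a,c_0,\zeta>0$ such that $\|Qf\|\le c_0$ and
\begin{align*}
Qf+\bar QW&\in F&&\text{for all }W\in\Sym(p)\text{ with }\|W\|\le a,\\
K^*-K^*HK^*&\in\cC&&\text{for all }H\in T\text{ with }\|H\|<\zeta .
\end{align*}
Set
\[
M=\frac a{qa+c_0},\quad r=\min\Bigl\{1-\frac1{\sqrt{1+M}},\,\eta\zeta\Bigr\},\quad\lambda=\frac r{\eta(qa+c_0)},\quad\delta=\frac{Mr-\phi(r)}\eta .
\]
Then $\delta\ge Mr/(2\eta)$. Every $S\in\Sym(p)$ with $\|S-\Sigma^*\|<\delta$ belongs to $\cR_\lambda$ and satisfies $\|\Sigma^*(\hat K(S,\lambda)-K^*)\Sigma^*\|\le r/\eta$.
\end{theorem}

The hypothesis $Qf\in\ri F$ is the irrepresentability condition of \citet{VPF}, written for the Hessian of $-\log\det$.

\subsection{Finite sample theory}

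Under \NR, take the center $K_\lambda$ and put
\[
\beta=\max\bigl\{1,\ \|K_\lambda^{1/2}\Sigma^*K_\lambda^{1/2}\|_{\op}\bigr\}.
\]

\begin{theorem}\label{thm:upper}
Let $X$ be Gaussian, assume \NR, and let $h,\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $n\ge C\beta^2\nu\log^2(e/\varepsilon)/(h\gamma)$, then
\[
\P\bigl(g(\hat\Sigma-\Sigma^*)\le1-h\bigr)-\varepsilon\le\P(\hat\Sigma\in\cR_\lambda)\le\P\bigl(g(\hat\Sigma-\Sigma^*)\le1+h\bigr)+\varepsilon .
\]
\item[(ii)] The pattern is recovered with probability at least $1-\varepsilon$ if
\[
n\ge C\beta^2\left(\frac{\log(2N/\varepsilon)}{\gamma^2}+\frac{\nu\log^2(e/\varepsilon)}{\gamma}\right).
\]
\end{enumerate}
\end{theorem}

For each individual model, part~(i) reduces recovery to $N$ linear inequalities in $\hat\Sigma$. Part~(ii) is the resulting union bound. If $N$ is exponentially large, as it can be for SLOPE, one can combine (i) with $g(W)\le\|W\|/\mu$ instead. By Remark~\ref{rem:sparse}, the theorem covers sparse models with $n\ll p$. A non-Gaussian form of (i) is given in Remark~\ref{rem:nong}.

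Neither term in (ii) can be reduced, even if $\lambda$ is chosen with knowledge of the data and of $K^*$.

\begin{theorem}\label{thm:lower}
Let $p\to\infty$. Let $t\in(0,1/4]$, $v\in[p^{1/2},p^{3/2}]$ and $n$ depend on $p$, with
\[
n=o\Bigl(\frac{\log p}{t^2}+\frac vt\Bigr).
\]
For all large $p$ there are a polyhedral norm of the off-diagonal entries and a matrix $K^*$ with spectrum in $[1/2,3/2]$ such that:
\begin{enumerate}
\item[(i)] for some $\lambda$, \NR{} holds with $\gamma\ge ct$, $\nu\le Cv$, $\beta\le2$ and $N\le p^2$;
\item[(ii)] for Gaussian data, $\P\bigl(\hat\Sigma\in\bigcup_{\lambda>0}\cR_\lambda\bigr)\to0$.
\end{enumerate}
\end{theorem}

If the diagonal is unpenalized, then $\dim\cM\ge p$. By \eqref{eq:nu}, the range of $v$ then covers all possible values of $\nu$. In particular, with a small constant Fisher margin, $\beta\le2$ and $N\le p^2$, the worst-case sample size has exact order $p^{3/2}$.

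\subsection{Comparison with previous results}

\citet[Theorem~3.4]{GKNW} use the center $K^*$. They assume that $F$ contains the ball of radius $\tau_\diamond>0$ around $f$ in $f+\cM^\perp$, and that $\|Qf-f\|\le(1-\alpha)\tau_\diamond$. Their constant $c_\diamond$ bounds $\|\cdot\|$ on the orthogonal projection of $B^*$ onto $\cM$, so $\|f\|\le c_\diamond$. Let $q$ and $\bar q$ be the operator norms of $Q$ and $\bar Q$ used there. Theorem~\ref{thm:irr} then applies with
\[
a=\alpha\tau_\diamond/\bar q,\qquad c_0=qc_\diamond,
\]
and with $\zeta$ equal to their pattern-stability threshold. These choices return exactly their tuning parameter, their error bound and their radius, which we call $\delta_{\rm G}$. Since $Mr-\phi(r)\le M^2/4$ and $q,\bar q\ge1$,
\begin{equation}\label{eq:old}
\delta_{\rm G}\le\frac1{4\eta}\min\{1,\tau_\diamond/c_\diamond\}^2 .
\end{equation}
Their hypotheses therefore imply \NR{} at their $\lambda$. Section~\ref{sec:diamond} shows that the converse fails. Table~\ref{tab} summarizes the examples of the next section.

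\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Radius}&\multicolumn{2}{c}{Sufficient $n$}\\
Model&$\delta_{\rm G}$&$\sup_\lambda\delta^*(\lambda)$&earlier&here\\
\midrule
$\ell_1$, dense graph&$O(p^{-2})$&$\asymp p^{-1}$&$p^4\log p$&$p^2\log p$\\
$\ell_\infty$, bounded degree&$O(p^{-3})$&$\asymp p^{-1}$&$p^6\log p$&$p$ (optimal)\\
$\ell_1$, diamond, $\rho=1/4$&none&$>0$&none&$O(1)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Radii in $\|\cdot\|_{\max}$ and orders of Gaussian sample sizes. The earlier sample size is $\delta_{\rm G}^{-2}\log p$ \citep[Corollary~3.6]{GKNW}, which is at least of the order shown.}\label{tab}
\end{table}

\section{Examples}\label{sec:ex}

In this section $\delta^*$ and $\delta_{\rm G}$ refer to $\|\cdot\|_{\max}$, and $J=\mathbf 1\mathbf 1^\top$.

\subsection{GLASSO on the dense graph}

Fix $\rho\in(0,1)$ and put $m=p-1$. Let $K^*$ be block diagonal with blocks $(1-\rho)I_m+\rho J$ and $1$, and let $\pen(K)=\sum_{i\ne j}|K_{ij}|$. This is Example~3.9 of \citet{GKNW}.

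\begin{corollary}
As $p\to\infty$, we have $\sup_\lambda\delta^*(\lambda)\asymp p^{-1}$, whereas $\delta_{\rm G}=O(p^{-2})$.
\end{corollary}

\begin{proof}
The first block of $\Sigma^*$ is $(1-\rho)^{-1}I-bJ$, where
\[
b=\frac{\rho}{(1-\rho)(1+(m-1)\rho)}\sim\frac1{(1-\rho)m}.
\]
The diagonal part of $\Sigma^*$ yields a diagonal estimator, so $\delta^*(\lambda)\le b$ for every $\lambda$.

Take $\lambda=b/2$ and $u=(1-\rho)^{-1}-\lambda$. The first block of $\Sigma^*+\lambda f$ is $uI-\lambda J$. For large $p$ it is positive definite, with inverse $u^{-1}(I+\lambda J/(u-m\lambda))$. This inverse has positive off-diagonal entries of order $1/p$ and bounded row sums. Hence \NR{} holds with $\Pi_\lambda=f$. The projection $Q$ deletes the entries outside the blocks. So $q=1$, $\eta=O(p)$ and
\[
\mu\ge\min\{\lambda,(K_\lambda)_{12}/\|K_\lambda\|_{\row}^2\}\asymp1/p .
\]
Theorem~\ref{thm:main}(ii) gives $1/\delta^*(\lambda)=O(p)$.

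At the center $K^*$, take $W'=H=\mathrm{diag}(J,0)$ in \eqref{eq:qeta}. This forces $\eta\ge\rho m^2$, and \eqref{eq:old} gives the last claim.
\end{proof}

\subsection{The $\ell_\infty$ penalty on graphs of bounded degree}

Let $A$ be the adjacency matrix of a graph with $k$ edges, maximum degree $d$ and no isolated vertex. Let the off-diagonal part of $K^*$ be $\rho A$, and let $\pen(K)=2\max_{i\ne j}|K_{ij}|$. This is the setting of \citet[Section~4]{GKNW}.

Here $f=\mathrm{sign}(\rho)A/k$, and $\cM^\perp$ consists of the matrices supported on the edges whose entries sum to zero. The face $F$ consists of the matrices in $f+\cM^\perp$ with no entry of sign opposite to $\rho$. For $k\ge2$ we have $\tau_\diamond=1/k$.

\begin{corollary}\label{cor:linf}
At the center $K^*$, suppose that $\|Qf-f\|_{\max}\le(1-\alpha)/k$ and that $\|\bar QW\|_{\max}\le B\|W\|_{\max}$ for all $W$. Suppose also that $d$, $1/|\rho|$, $1/\alpha$, $\|K^*\|_{\row}$ and $\|\Sigma^*\|_{\row}$ are at most $B$. For large $p$, with constants depending only on $B$, the following hold.
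\begin{enumerate}
\item[(i)] We have $\sup_\lambda\delta^*(\lambda)\asymp p^{-1}$, whereas $\delta_{\rm G}=O(p^{-3})$.
\item[(ii)] For Gaussian data and $n\ge Cp$, some deterministic $\lambda$ gives recovery with probability at least $1-2e^{-p}$. For $n<p/(d+1)$, no $\lambda$ gives recovery.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:irr} with the spectral norm. A symmetric matrix supported on the edges satisfies $\|\cdot\|_{\op}\le d\|\cdot\|_{\max}$. We may therefore take
\[
\eta=B,\quad q=1+B^2,\quad a=\frac\alpha{Bk},\quad c_0=\frac{2B}k,\quad\zeta=\frac{|\rho|}{2B^2}.
\]
The factor $k$ cancels in $M$. So, for one $\lambda$, recovery holds whenever $\|S-\Sigma^*\|_{\op}<c$. Since $\|\cdot\|_{\op}\le p\|\cdot\|_{\max}$, we get $\delta^*(\lambda)\ge c/p$. For $n\ge p$ we have $\|\hat\Sigma-\Sigma^*\|_{\op}\le C\sqrt{p/n}$ with probability at least $1-2e^{-p}$ \citep[Section~4.7]{Ver}. This proves the first half of (ii).

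Let $U$ be an independent set of at least $p/(d+1)$ vertices. Every $\Pi\in F$ vanishes on $U\times U$, so by Lemma~\ref{lem:kkt} recovery forces $S_{UU}\succ0$. This proves the second half of (ii). Next put $u=\Sigma^*\mathbf 1_U$. The positive semidefinite matrix $S=\Sigma^*-uu^\top/(\mathbf 1_U^\top u)$ annihilates $\mathbf 1_U$, and $\|S-\Sigma^*\|_{\max}\le B^3/|U|$. Hence $\delta^*(\lambda)\le C/p$ for all $\lambda$.

Finally, \eqref{eq:qeta} for $\|\cdot\|_{\max}$ with $W'=J$ and $H=\Sigma^*J\Sigma^*$ forces $\eta\ge p/B$. A vertex of $B^*$ that corresponds to a non-edge lies in $\cM$, so $c_\diamond\ge1$. Since $k\ge p/2$, \eqref{eq:old} gives $\delta_{\rm G}=O(p^{-3})$.
\end{proof}

\begin{remark}\label{rem:kappa}
The assumptions hold uniformly in $p$ for $K^*=I+\rho A$, if $d$ and $\rho\neq0$ are fixed and $|\rho|d$ is small. Indeed, the orthogonal projection $P^\perp$ onto $\cM^\perp$ has norm at most $2$ for $\|\cdot\|_{\max}$. At any center, $P^\perp(K_0(\bar QW)K_0)=P^\perp(K_0WK_0)$. A Neumann series gives $\bar Q=P^\perp+O(\|K_0-I\|_{\row})$ in the induced norm, and $P^\perp f=0$.

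Now let the graph be a perfect matching, with small $\rho>0$ and $\lambda=k\rho/2$. Then $\Pi_\lambda=f$ and $K_\lambda=uI+wA$, where $u,w>0$ do not depend on $p$. Hence $1/\mu=O(1)$ and $\kappa=O(p)$, while $1/\delta^*(\lambda)\ge cp$ by Corollary~\ref{cor:linf}. So $1/\delta^*(\lambda)-1/\mu\asymp\kappa$.
\end{remark}

\subsection{Recovery without irrepresentability}\label{sec:diamond}

Let $p=4$ and $0<\rho<1/\sqrt2$. Let $\Sigma^*$ have unit diagonal and
\[
\Sigma^*_{12}=\Sigma^*_{13}=\Sigma^*_{24}=\Sigma^*_{34}=\rho,\qquad\Sigma^*_{23}=0,\qquad\Sigma^*_{14}=2\rho^2 .
\]
This is the diamond example of \citet{Mein}, to whom the first threshold below is due.

\begin{corollary}
For GLASSO, the condition $Qf\in\ri F$ holds at the center $K^*$ if and only if $\rho<\sqrt{3/2}-1\approx0.225$. In contrast, $\delta^*(\lambda)>0$ for some $\lambda$ if and only if $\rho<2-\sqrt3\approx0.268$.
\end{corollary}

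\begin{proof}
We have $K^*_{14}=0$ and $K^*_{23}>0$, and the other off-diagonal entries are negative. So if $K_\lambda\in\cC$, then $\Sigma_\lambda$ arises from $\Sigma^*$ by replacing the entries $\rho$, $0$ and $2\rho^2$ by $\rho-\lambda$, $\lambda$ and
\[
s=s(\lambda)=\frac{2(\rho-\lambda)^2}{1+\lambda}.
\]
The last value is forced by $(K_\lambda)_{14}=0$. This matrix is positive definite exactly when $\lambda<1$ and $s<1$. Its inverse has $(1,2)$ and $(2,3)$ entries
\[
-\frac{\rho-\lambda}{(1+\lambda)(1-s)}\qquad\text{and}\qquad\frac1{1+\lambda}\Bigl(\frac s{1-s}-\frac\lambda{1-\lambda}\Bigr).
\]
Hence \NR{} holds if and only if $\lambda<\rho$, $s(\lambda)>\lambda$ and $2\rho^2-s(\lambda)<\lambda$.

The function $s$ decreases on $[0,\rho]$. The first two conditions therefore say that $\lambda<\lambda_1$, where $\lambda_1$ is its fixed point in $(0,\rho)$. The third is equivalent to $3\lambda>2\rho^2+4\rho-1$. So a suitable $\lambda$ exists exactly when the third condition holds at $\lambda_1$, that is, when $\rho^2<\lambda_1$. This is equivalent to $s(\rho^2)>\rho^2$, or $\rho<2-\sqrt3$. Now apply Theorem~\ref{thm:main}(i).

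The derivative at $\lambda=0$ of the above path of matrices lies in $T\cap(f+\cM^\perp)$, so it equals $Qf$. Thus $Qf\in\ri F$ if and only if $|s'(0)|=2\rho^2+4\rho<1$.
\end{proof}

For instance, at $\rho=1/4$ the fixed choice $\lambda=1/20$ is sign consistent, although the nonzero entries are then estimated with a bias that does not vanish.

\section{Roadmap to the proofs}\label{sec:proofs}

The central step is an exact reduction. The nonlinear problem with noise $W$ recovers the pattern if and only if the linearized problem with noise $W-R$ does, for a quadratically small matrix $R$. We measure the fixed point and the remainder $R$ in two different norms.

\subsection{The basic bounds}

Fix a center $K_0$. Two norms $|\cdot|$ and $|\cdot|'$ on $\Sym(p)$ form an \emph{admissible pair with constant $\theta\ge1$} if
\[
|H(K_0H)^j|'\le|H|^{j+1}\qquad\text{and}\qquad|QW|\le\theta|W|'
\]
for all $H\in T$, $j\ge1$ and $W\in\Sym(p)$.

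\begin{lemma}\label{lem:pairs}
The following pairs are admissible:
\begin{enumerate}
\item[(a)] $|W|=|W|'=\eta\|W\|$, with $\theta=q$;
\item[(b)] $|W|=\|\widetilde W\|_4$ and $|W|'=\|\widetilde W\|_{\Fr}$, with $\theta=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by iterating \eqref{eq:qeta}. For (b), whitening sends $H(K_0H)^j$ to $\widetilde H^{j+1}$, and
\[
\|\widetilde H^{j+1}\|_{\Fr}\le\|\widetilde H^2\|_{\Fr}\|\widetilde H\|_{\op}^{j-1}\le\|\widetilde H\|_4^{j+1}.
\]
Moreover $\|P_L\widetilde W\|_4\le\|P_L\widetilde W\|_{\Fr}\le\|\widetilde W\|_{\Fr}$.
\end{proof}

Part (b) explains the exponent $4$. Squaring turns the Schatten $4$-norm into the Frobenius norm, in which $P_L$ is a contraction for every subspace $L$.

\subsection{Primal-dual witness and fixed-point argument}

\begin{lemma}\label{lem:witness}
Fix a center and an admissible pair. Let $S\in\Sym(p)$ and $Y=Q(S+\lambda f-\Sigma_0)$. Suppose that $|Y|+\theta\phi(r)\le r$ for some $r\in[0,1)$. Then there is $R\in\Sym(p)$ with $|R|'\le\phi(r)$ and the following property. With
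\[
H=Y-QR,\qquad K=K_0-K_0HK_0,\qquad\Pi=(\Sigma_0+H+R-S)/\lambda,
\]
we have $\Pi\in f+\cM^\perp$, and $S\in\cR_\lambda$ if and only if $K\in\cC$ and $\Pi\in F$. In that case $\hat K(S,\lambda)=K$.
\end{lemma}

\begin{proof}
On the ball $\{H\in T\colon|H|\le r\}$, the series $R(H)=\sum_{j\ge1}H(K_0H)^j$ converges uniformly, and $|R(H)|'\le\phi(r)$. The continuous map $H\mapsto Y-QR(H)$ therefore sends this ball into itself. By Brouwer's theorem it has a fixed point $H$. Put $R=R(H)$.

Convergence of the series gives $\widetilde H^j\to0$, so $\|\widetilde H\|_{\op}<1$. Thus $K=K_0^{1/2}(I-\widetilde H)K_0^{1/2}$ is positive definite and $K^{-1}=\Sigma_0+H+R$. It follows that $S=K^{-1}-\lambda\Pi$. We have $K\in\cM$ because $H\in T$. We have $\Pi\in f+\cM^\perp$ because $\lambda Q(\Pi-f)=H+QR-Y=0$. Lemma~\ref{lem:kkt} completes the proof.
\end{proof}

\begin{corollary}\label{cor:lin}
Assume \NR, and take the center $K_\lambda$ and an admissible pair. If $y=|QW|\le1/(6\theta)$, then there is $R$ with $|R|'\le6y^2$ such that
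\[
g(W-R)<1\quad\Longrightarrow\quad\Sigma^*+W\in\cR_\lambda\quad\Longrightarrow\quad g(W-R)\le1 .
\]
\end{corollary}

\begin{proof}
For $S=\Sigma^*+W$ we have $Y=Q(W+\lambda(f-\Pi_\lambda))=QW$. Take $r=2y\le1/3$. Then $\phi(r)\le6y^2$ and $y+\theta\phi(r)\le r$, so Lemma~\ref{lem:witness} applies. It gives $H=Q(W-R)$, and hence $K=K[W-R]$ and $\Pi=\Pi[W-R]$. Now use \eqref{eq:gimp}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (iii) follows from Corollary~\ref{cor:lin} for pair (b), together with \eqref{eq:lip}.

For (ii), use pair (a) and write $t=\|W\|$. If $\kappa t\le1$, then $y\le\eta qt\le1/(6q)$, so Corollary~\ref{cor:lin} applies with $\|R\|\le\kappa t^2$. If $t\le\mu/(1+\kappa\mu)$, then $\kappa t<1$ and $t<\mu$, whence
\[
g(W-R)\le t(1+\kappa t)/\mu<1 .
\]
This proves $1/\delta^*(\lambda)\le1/\mu+\kappa$.

The other inequality is trivial if $4\kappa\mu\ge1$. Otherwise put $t=\mu/(1-2\kappa\mu)$, so that $t<2\mu$ and $\kappa t<1/2$. Choose $W$ with $\|W\|=t$ and $g(W)=t/\mu$. Then
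\[
g(W-R)\ge t(1-\kappa t)/\mu>t(1-2\kappa\mu)/\mu=1 .
\]
So $\Sigma^*+W\notin\cR_\lambda$, and $1/\delta^*(\lambda)\ge1/\mu-2\kappa$.

Sufficiency in (i) follows from (ii). Conversely, let $\delta^*(\lambda)>0$. Then $\Sigma^*\in\cR_\lambda$, so $K_\lambda\in\cC$ and $\Pi_\lambda\in F$. For every small $W\in\cM^\perp$, the matrix $\Sigma^*+W=K_\lambda^{-1}-\lambda(\Pi_\lambda-W/\lambda)$ lies in $\cR_\lambda$. Uniqueness in Lemma~\ref{lem:kkt} forces $\Pi_\lambda-W/\lambda\in F$. Hence $\Pi_\lambda\in\ri F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
Since $r/(1-r)\le\sqrt{1+M}-1\le M/2$, we have $\delta\ge Mr/(2\eta)$. Let $W=S-\Sigma^*$, so that $Y=QW+\lambda Qf$. Then
\[
\eta\|Y\|+q\phi(r)<q(\eta\delta+\phi(r))+\eta\lambda c_0=qMr+\frac{rc_0}{qa+c_0}=r .
\]
Lemma~\ref{lem:witness} applies with pair (a), and $\eta\|H\|\le\eta\|Y\|+q\phi(r)<r\le\eta\zeta$. Thus $K\in\cC$. Moreover $Q\Pi=Qf$, so $\Pi=Qf+\bar Q(R-W)/\lambda$. Since
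\[
\|R-W\|\le\phi(r)/\eta+\delta=Mr/\eta=\lambda a,
\]
we get $\Pi\in F$, and hence $S\in\cR_\lambda$. The error bound follows from $\Sigma^*(K-K^*)\Sigma^*=-H$.
\end{proof}

For Theorem~\ref{thm:upper} we need a moment bound, which is proved in the Appendix.

\begin{lemma}\label{lem:moment}
In the setting of Theorem~\ref{thm:upper}, let $W=\hat\Sigma-\Sigma^*$ and $y=\|P_L\widetilde W\|_4$. Then
\[
\E y^4\le\beta^4\Bigl(\frac{12\nu^2}{n^2}+\frac{48\nu^3}{n^3}\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) The variable $y^4$ is a polynomial of degree $8$ in Gaussian variables. Gaussian hypercontractivity gives $\|y^4\|_{L^s}\le Cs^4\,\E y^4$ for $s\ge1$ \citep[Chapter~5]{Janson}. The hypothesis implies $n\ge\nu$. Markov's inequality with $s=\log(e/\varepsilon)$ and Lemma~\ref{lem:moment} therefore show that
\[
y^2\le C'\beta^2\nu\log^2(e/\varepsilon)/n\le h\gamma/36
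\]
with probability at least $1-\varepsilon$, if the constant in the hypothesis is large enough. On this event $y\le1/6$ and $6y^2/\gamma<h$. Apply Theorem~\ref{thm:main}(iii).

(ii) Each linear form in \eqref{eq:g}, evaluated at $\hat\Sigma-\Sigma^*$, can be written as $n^{-1}\sum_i(z_i^\top Az_i-\tr A)$. Here the $z_i$ are independent standard Gaussian vectors and $\|A\|_{\Fr}\le\beta/\gamma$. Diagonalize $A$ and apply Bernstein's inequality \citep[Section~2.8]{Ver}. Since $\gamma\le1\le\beta$, the form exceeds $1/2$ with probability at most $2\exp(-cn\gamma^2/\beta^2)$. Take a union bound over the $N$ forms, and use (i) with $h=1/2$ and $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Chandrasekaran et~al.(2012)]{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo and A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.

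\bibitem[Friedman et~al.(2008)]{FHT} J.~Friedman, T.~Hastie and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} 9, 2008.

\bibitem[Gao and Massam(2015)]{GM} X.~Gao and H.~Massam. Estimation of symmetry-constrained Gaussian graphical models: application to clustered dense networks. \emph{J. Comput. Graph. Statist.} 24, 2015.

\bibitem[Graczyk et~al.(2023)]{GSST} P.~Graczyk, U.~Schneider, T.~Skalski and P.~Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158, 2023.

\bibitem[Graczyk et~al.(2025)]{GKNW} P.~Graczyk, B.~Ko{\l}odziejek, H.~Nakashima and M.~Wilczy\'nski. From graphical lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353, 2025.

\bibitem[Hejn\'y et~al.(2026)]{Hejny} I.~Hejn\'y, G.~Bonaccolto, P.~Kremer, S.~Paterlini, M.~Bogdan and J.~Wallin. Asymptotic theory for graphical SLOPE: precision estimation and pattern convergence. arXiv:2604.12771, 2026.

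\bibitem[H{\o}jsgaard and Lauritzen(2008)]{HL} S.~H{\o}jsgaard and S.~Lauritzen. Graphical Gaussian models with edge and vertex symmetries. \emph{J. R. Stat. Soc. B} 70, 2008.

\bibitem[Janson(1997)]{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Lee et~al.(2015)]{LST} J.~Lee, Y.~Sun and J.~Taylor. On model selection consistency of regularized M-estimators. \emph{Electron. J. Stat.} 9, 2015.

\bibitem[Lewis(2002)]{Lewis} A.~Lewis. Active sets, nonsmoothness, and sensitivity. \emph{SIAM J. Optim.} 13, 2002.

\bibitem[Meinshausen(2008)]{Mein} N.~Meinshausen. A note on the Lasso for Gaussian graphical model selection. \emph{Statist. Probab. Lett.} 78, 2008.

\bibitem[Ostrovskii and Bach(2021)]{OB} D.~Ostrovskii and F.~Bach. Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Stat.} 15, 2021.

\bibitem[Ravikumar et~al.(2011)]{RWRY} P.~Ravikumar, M.~Wainwright, G.~Raskutti and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5, 2011.

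\bibitem[Spokoiny(2024)]{Spok} V.~Spokoiny. Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227, 2024.

\bibitem[Tropp(2015)]{Tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem[Vaiter et~al.(2018)]{VPF} S.~Vaiter, G.~Peyr\'e and J.~Fadili. Model consistency of partly smooth regularizers. \emph{IEEE Trans. Inform. Theory} 64, 2018.

\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[von Rosen(1988)]{vR} D.~von Rosen. Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.} 15, 1988.

\bibitem[Yuan and Lin(2007)]{YL} M.~Yuan and Y.~Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94, 2007.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moment}}

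We repeatedly use the inequality $|\tr(ABAB)|\le\tr(A^2B^2)$ for symmetric $A,B$. Put $\Omega=K_\lambda^{1/2}\Sigma^*K_\lambda^{1/2}$. Write $P_L\widetilde W=\sum_a\xi_aB_a$, choosing the orthonormal basis of $L$ so that the $\xi_a$ are uncorrelated. With $B_a'=\Omega^{1/2}B_a\Omega^{1/2}$ and independent standard Gaussian vectors $z_i$,
\[
\xi_a=\frac1n\sum_{i=1}^n(z_i^\top B_a'z_i-\tr B_a'),\qquad\sigma_a^2:=\E\xi_a^2=\frac2n\|B_a'\|_{\Fr}^2\le\frac{2\beta^2}n .
\]
We have
\[
\E y^4=\sum_{a,b,c,d}\tr(B_aB_bB_cB_d)\,\E\xi_a\xi_b\xi_c\xi_d .
\]
Each fourth moment is the sum of three products of covariances and one joint cumulant. The products of covariances contribute
\begin{equation}\label{eq:pair}
\sum_{a,b}\sigma_a^2\sigma_b^2\bigl(2\tr(B_a^2B_b^2)+\tr(B_aB_bB_aB_b)\bigr)\in\bigl[0,\ 3\nu^2\max_a\sigma_a^4\bigr].
\end{equation}
This is at most $12\beta^4\nu^2/n^2$.

The fourth cumulant of $z^\top Bz$ is $48\tr B^4$. By polarization, the joint cumulant of $\xi_a,\xi_b,\xi_c,\xi_d$ equals
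\[
\frac{16}{n^3}\bigl(\tr(B_a'B_b'B_c'B_d')+\tr(B_a'B_b'B_d'B_c')+\tr(B_a'B_c'B_b'B_d')\bigr).
\]
By the Cauchy--Schwarz inequality, the cumulants contribute at most $48n^{-3}\sqrt{\Phi(I)\Phi(\Omega)}$, where
\[
\Phi(\Omega)=\sum_{a,b,c,d}\bigl(\tr(\Omega B_a\Omega B_b\Omega B_c\Omega B_d)\bigr)^2 .
\]
Apply Bessel's inequality in the index $d$, and put $V'=\Omega V\Omega$. This gives
\begin{align*}
\Phi(\Omega)&\le\|\Omega\|_{\op}^4\sum_{a,b,c}\|B_a\Omega B_b\Omega B_c\|_{\Fr}^2=\|\Omega\|_{\op}^4\sum_b\tr(V'B_bV'B_b)\\
&\le\|\Omega\|_{\op}^4\tr(V'^2V)\le\|\Omega\|_{\op}^4\|V'\|_{\Fr}^2\|V\|_{\op}\le\|\Omega\|_{\op}^8\,\nu^3 .
\end{align*}
In the same way $\Phi(I)\le\nu^3$. So the cumulants contribute at most $48\beta^4\nu^3/n^3$.\qed

\begin{remark}\label{rem:nong}
Drop Gaussianity, put $x=K_\lambda^{1/2}X$, and let $\beta$ now be any constant with $\|x^\top Ax-\E x^\top Ax\|_{L^4}\le\beta\|A\|_{\Fr}$ for all $A\in L$. The cumulant contribution is $n^{-3}$ times its value for $n=1$. Since \eqref{eq:pair} is nonnegative, that value is at most
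\[
\E\|P_L(xx^\top-\Omega)\|_{\Fr}^4\le\beta^4(\dim\cM)^2\le\beta^4p\nu^2 .
\]
Hence $\E y^4\le4\beta^4\nu^2/n^2$ for $n\ge p$. By Markov's inequality, Theorem~\ref{thm:upper}(i) then holds for $n\ge p$, with $\varepsilon^{-1/2}$ in place of $\log^2(e/\varepsilon)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use one of two models, according to which term of the sample size is larger. It suffices to argue along the two resulting subsequences of $p$.

In both models, $\cM$ is the space of block diagonal matrices for a partition of $\{1,\dots,p\}$. Then $T=L=\cM$ at every center, and $Q$ deletes the entries outside the blocks. On a block of size $b$ we have $V=\frac{b+1}2I$. For the chosen $\lambda$, the spectrum of $K_\lambda$ will lie in $[1/3,2]$. Consequently
\begin{equation}\label{eq:resp}
\|K[W]-K_\lambda\|_{\Fr}+\lambda\|\Pi[W]-\Pi_\lambda\|_{\Fr}\le C\|\widetilde W\|_{\Fr}.
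\end{equation}

\medskip
\noindent\textbf{Case 1: $v/t\le t^{-2}\log p$.} Here $nt^2=o(\log p)$. Use GLASSO with $\Sigma^*=I-tA$, where $A$ is the adjacency matrix of $\lfloor p/2\rfloor$ disjoint edges. Then $f=A$. For $\lambda=t/2$ we have $\Sigma_\lambda=I-tA/2$ and $\Pi_\lambda=f$, and the edge entries of $K_\lambda$ are at least $t/2$. So \NR{} holds, and \eqref{eq:gimp} and \eqref{eq:resp} give $\gamma\ge ct$. Also $\nu\le\frac32\sqrt p$, $\beta\le2$ and $N\le p^2$.

Recovery at any $\lambda$ forces $\hat\Sigma_e+\lambda<0$ on every edge $e$. Let $p_t$ be the joint density of the $n$ observations on one edge, and let $p_0$ be that density for $t=0$. Under $p_0$, the event $\hat\Sigma_e\ge0$ has probability $1/2$. The Cauchy--Schwarz inequality gives
\[
\frac14\le\P(\hat\Sigma_e\ge0)\int\frac{p_0^2}{p_t},\qquad\text{where}\qquad\int\frac{p_0^2}{p_t}=\Bigl(\frac{1-t^2}{\sqrt{1-4t^2}}\Bigr)^n\le e^{3nt^2}.
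\]
The edges are independent. So the probability that some $\lambda$ gives recovery is at most $\exp(-\frac14\lfloor p/2\rfloor e^{-3nt^2})$, which tends to $0$.

\medskip
\noindent\textbf{Case 2: $v/t>t^{-2}\log p$.} Put $m=2\lfloor v^{2/3}/4\rfloor$. Then $m\le p/2$, $m\to\infty$ and $m^{3/2}\asymp v$. Since $1/t<v$,
\begin{equation}\label{eq:regime}
n=o(m^{3/2}/t)\qquad\text{and}\qquad n=o(m^3).
\end{equation}
The pattern will record the order of two averages of entries. The second-order bias of a dense block will reverse this order.

\emph{The model.} Take disjoint index sets $I_1,I_2$ of size $m$. Let $A_i$ be the $p\times p$ adjacency matrix of a perfect matching of $I_i$, and put $\ell_i(K)=\ip{A_i}K/m$. The blocks of the partition are $I_1$, the matched pairs of $I_2$, and the remaining singletons. Write $i\nsim j$ if $i$ and $j$ lie in different blocks. Set
\begin{gather*}
K^*=I+\rho A_1+\tfrac12A_2,\qquad\rho=\tfrac12-t/\sqrt m\in[\tfrac14,\tfrac12),\\
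\pen(K)=\max\Bigl\{|\ell_1(K)|,\ |\ell_2(K)|,\ \tfrac12\max_{i\ne j}|K_{ij}|\Bigr\}+\sum_{i\nsim j}|K_{ij}| .
\end{gather*}
This is a polyhedral norm of the off-diagonal entries. At $K^*$, only $\ell_2$ is active in the maximum. Thus $\cM$ is the block diagonal space, $f=A_2/m$, and
\begin{align*}
F&=f+\{\Pi\in\cM^\perp\colon\|\Pi\|_{\max}\le1\},\\
\cC&=\bigl\{K\in\cM\colon\ell_2(K)>|\ell_1(K)|,\ \ell_2(K)>\tfrac12\max_{i\neq j}|K_{ij}|\bigr\}.
\end{align*}
It follows that $N\le2+p(p-1)\le p^2$ and $\nu^2\le m(m+1)^2/4+9p/4\le Cv^2$.

Take $\lambda=t$. The inverse of $\Sigma^*+tf$ lies in $\cM$, and it is within $Ct/m$ of $K^*$ in spectral norm. At $K^*$, the inequality $\ell_2>\ell_1$ has slack $t/\sqrt m$, and the other inequalities defining $\cC$ have slack at least $1/4$. So, for large $p$, \NR{} holds with $\Pi_\lambda=f$ and $\beta\le2$. Since $|\ell_i(\Delta)|\le\|\Delta\|_{\Fr}/\sqrt m$, \eqref{eq:gimp} and \eqref{eq:resp} give $\gamma\ge ct$. This proves (i).

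\emph{A necessary condition that does not involve $\lambda$.} Suppose that $\hat\Sigma\in\cR_\lambda$ for some $\lambda>0$. By Lemma~\ref{lem:kkt}, $\hat K^{-1}=Q\hat\Sigma+\lambda A_2/m$. This is impossible if $n<m$, because the block $I_1$ is then singular. Assume from now on that $n\ge m$. Then $\check K=(Q\hat\Sigma)^{-1}$ exists almost surely. We have $\ell_1(\hat K)=\ell_1(\check K)$, and \eqref{eq:mono} gives $\ell_2(\hat K)\le\ell_2(\check K)$. Recovery therefore implies
\begin{equation}\label{eq:nec}
\ell_2(\check K)>\ell_1(\check K).
\end{equation}
We show that the probability of \eqref{eq:nec} tends to $0$.

\emph{The small blocks.} The $m/2$ blocks of $\check K$ on $I_2$ are independent $2\times2$ inverse Wishart matrices. Their off-diagonal entries have mean $\frac12n/(n-3)$ and variance $O(1/n)$ \citep{vR}. By \eqref{eq:regime}, $\sqrt{m/n}=o(m^2/n)$. Hence
\begin{equation}\label{eq:l2}
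m\,\ell_2(\check K)=\frac m2+O\Bigl(\frac mn\Bigr)+O_{\P}\Bigl(\sqrt{\frac mn}\Bigr)=\frac m2+o_{\P}\Bigl(\frac{m^2}n\Bigr).
\end{equation}

\emph{The large block.} Let $A$ and $K_1=I+\rho A$ be the restrictions of $A_1$ and $K^*$ to $I_1$. The corresponding block of $\hat\Sigma$ is $K_1^{-1/2}ZK_1^{-1/2}$, where $Z$ is the sample covariance of $n$ standard Gaussian vectors in $\mathbb R^m$. Since $A^2=I$,
\[
m\,\ell_1(\check K)=\tr(AZ^{-1})+\rho\tr Z^{-1}.
\]
Let $s_1,\dots,s_m$ be the eigenvalues of $Z$, and put
\[
D=\tr(Z^{-1}+Z-2I)=\sum_i\frac{(s_i-1)^2}{s_i}\ge\frac{\|Z-I\|_{\Fr}^2}{\|Z\|_{\op}} .
\]
As $n\ge m\to\infty$, we have $\|Z\|_{\op}\le C$ and $\min_iZ_{ii}\ge1/2$ with probability tending to $1$. By rotation invariance, the variables $r_{ij}=Z_{ij}/\sqrt{Z_{ii}Z_{jj}}$, $i<j$, are pairwise independent, with $\E r_{ij}^2=1/n$ and $\E r_{ij}^4\le3/n^2$. Chebyshev's inequality gives $\sum_{i\ne j}r_{ij}^2=(1+o_{\P}(1))m^2/n$. Therefore
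\begin{equation}\label{eq:D}
\P(D\ge cm^2/n)\to1 .
\end{equation}
Since $\tr Z=m+O_{\P}(\sqrt{m/n})$, it follows that $\tr Z^{-1}=m+(1+o_{\P}(1))D$.

Conditionally on its spectrum, $Z^{-1}$ is orthogonally invariant. The second moment of its traceless part is then a multiple of the identity on the space of traceless symmetric matrices. That space has dimension at least $m^2/2$. Since $\tr A=0$ and $\|A\|_{\Fr}^2=m$,
\[
\E\bigl[(\tr(AZ^{-1}))^2\bigm|s_1,\dots,s_m\bigr]\le\frac2m\|Z^{-1}-I\|_{\Fr}^2\le\frac2mD(D+2).
\]
The last step uses $1/s_i\le D+2$. By \eqref{eq:regime} and \eqref{eq:D}, $mD\to\infty$ in probability. The conditional Chebyshev inequality thus gives $\tr(AZ^{-1})=o_{\P}(D)$, and so
\[
m\,\ell_1(\check K)=\rho m+(\rho+o_{\P}(1))D .
\]
Combining this with \eqref{eq:l2} and \eqref{eq:D}, we obtain
\[
m\bigl(\ell_1(\check K)-\ell_2(\check K)\bigr)=-t\sqrt m+(\rho+o_{\P}(1))D .
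\]
By \eqref{eq:regime}, $t\sqrt m=o(m^2/n)$. Since $\rho\ge1/4$, \eqref{eq:D} shows that the right-hand side is positive with probability tending to $1$. Hence \eqref{eq:nec} fails with probability tending to $1$, which proves (ii).\qed

\end{document}
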